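# The Deterministic Oracle Complexity of Intersecting Many Polytopes Is $n^{5/3}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$ polytopes in the unit ball of $\mathbb R^n$, accessible only through the linear minimization oracle of their Cartesian product. The task is to find a point within distance $\varepsilon$ of each polytope, or to report that they have no common point. Cutting-plane methods solve it with $\tilde O(\min\{nk,n^2\})$ calls. We show that $n^{5/3}\,\mathrm{polylog}(nk/\varepsilon)$ calls suffice for a deterministic algorithm, whatever the shapes and relative positions of the polytopes. We also show that every deterministic algorithm needs $\Omega(n^{5/3}/\log^2 n)$ calls once $k\ge n^{5/6}$ and $\varepsilon\le n^{-2}$. Both bounds count oracle calls only. The algorithm comes from a game argument, and we do not claim that it is computationally efficient.

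## 1 Introduction

Frank-Wolfe (FW) methods access a convex set through a linear minimization oracle (LMO). For a product $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_k$ of polytopes in $\mathbb R^n$, one *call* is the map

$$(y^1,\dots,y^k)\mapsto(v^1,\dots,v^k),\qquad v^i\in\operatorname*{arg\,min}_{v\in\mathcal P_i}\langle y^i,v\rangle .\tag{LMO}$$

A call is therefore one parallel round of $k$ independent linear programs.

Iommazzo, Martínez-Rubio, Criado, Wirth and Pokutta [IMC+25] use this oracle to search for a point of $\bigcap_i\mathcal P_i$. They compute the pyramidal width of $\mathcal P$ from those of its factors, and run Away FW on the sum of squared distances between the block variables. For factors of diameter at most $\Delta$ and pyramidal width at least $w$, their bound has order $k^2(\Delta/w)^2\mu^{-1}\log(1/\varepsilon)$.

The appeal of such a bound is that it seems to involve each polytope separately. However, $\mu$ must be a quadratic growth constant *on* $\mathcal P$, and the unconstrained Polyak-Łojasiewicz inequality verified in [IMC+25] does not supply one. For two unit segments crossing at their midpoints at an angle $\vartheta$, the growth constant is $O(\vartheta^2)$.

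We ask how many calls are needed when nothing is assumed about widths or angles. For $\mathcal P_1,\dots,\mathcal P_k$ in the unit ball, the problem is

$$\text{find }x\text{ with }\max_i\operatorname{dist}(x,\mathcal P_i)\le\varepsilon,\quad\text{or correctly report that }\textstyle\bigcap_i\mathcal P_i=\emptyset.\tag{P}$$

Cutting planes give two bounds. A search over dual certificates, which have $nk$ coordinates, uses $\tilde O(nk)$ calls. A search over $x$ uses $\tilde O(n)$ separation steps, each simulated by $\tilde O(n)$ calls. For many polytopes, the resulting $\tilde O(n^2)$ is the best bound that we know of. We show that the correct exponent for deterministic algorithms is $5/3$.

**Contributions**

- We prove that a deterministic algorithm solves (P) with $n^{5/3}\,\mathrm{polylog}(nk/\varepsilon)$ calls and unrestricted computation (Theorem 4.1). The bound contains no condition number and holds for all compact convex sets in the unit ball. It extends to minimizing a known Lipschitz convex function over the intersection.
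- We prove that, for $k\ge2$ and $\varepsilon\le n^{-2}$, every deterministic algorithm needs $\Omega(\min\{nk,\ n^{5/4}\sqrt k,\ n^{5/3}\}/\log^2n)$ calls (Theorem 5.1).
- The deterministic complexity of (P) is thus $\tilde\Theta(n^{5/3})$ whenever $n^{5/6}\le k\le n^{O(1)}$ and $n^{-O(1)}\le\varepsilon\le n^{-2}$.

The main tool for the upper bound is an $\ell_1$ sampling lemma for adaptively generated vectors (Lemma 4.3).

## 2 Other related work

**Frank-Wolfe methods.** Alternating linear minimization [BPW22] solves the two-set problem with polynomial dependence on $1/\varepsilon$. Linear rates over polytopes [LJ15] require a growth condition. This includes the recent rates of Garber [Gar26], which behave well under products.

**Cutting planes.** The reductions between separation and optimization are developed in [GLS88, LSV18]. Lee, Sidford and Wong [LSW15] optimize over the intersection of two sets with $\tilde O(n)$ optimization calls. Dong et al. [DJL+22] minimize decomposable functions with a total number of component queries that is nearly linear in the total dimension. For (P), these methods lead to the two bounds above.

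**Sampling and derandomization.** Lemma 4.3 is a martingale version of the entropy method for $\ell_1$ embeddings [BLM89]. Its proof combines Maurey's random rounding, online leverage scores [CMP16] and sequential covers [RST15]; see [WY23] for online $\ell_p$ sampling. Turning a randomized strategy against an adaptive adversary into a deterministic one is due to [BBK+94]. The linear tilts in Section 4.1 were suggested by the linear biases of [ZAK22].

**Lower bounds.** Our hard instance uses Nemirovski's chain of random directions [Nem94] and a wall in the spirit of [BJL+19]. It also uses two known weaknesses of deterministic algorithms. They miss distant points of a convex body [BF87], and they can be answered in directions orthogonal to their queries [WS16].

## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, $\|u\|_M=(u^\top Mu)^{1/2}$, and $\hat v=(1,v)$. Algorithms are measurable and are charged only for calls. The oracle may return any minimizer. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nk/\varepsilon)$, and $\mathbb E_{t-1}$ denotes expectation given the past before step $t$. We use three standard facts.

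**Fact 3.1 (Log-concave measures).**

(a) Let $X$ be a linear function of a log-concave random vector, centered, with standard deviation $\sigma>0$. Then $\Pr(X\ge0)\le1-1/e$, the density of $X$ is at most $1/\sigma$, and $\Pr(|X|>t\sigma)\le e^{1-t}$ [LV07, Section 5].

(b) Let $x$ have mean $z$ and density proportional to $e^{-\|Ax\|^2/2\kappa}$ times a log-concave function. If $\|A^{-\top}y\|\le1$, then $\Pr(\langle y,x-z\rangle\ge t)\le e^{-t^2/2\kappa}$ for $t\ge0$. This follows by applying the variance bound of [BL76] to all exponential tilts.

**Fact 3.2 (Adapted sums).** Let $I_t\in[0,1]$ be adapted and let $u>0$. With probability at least $1-2e^{-u}$, for all $t$, each of $\sum_{\tau\le t}I_\tau$ and $\sum_{\tau\le t}\mathbb E_{\tau-1}I_\tau$ is at most twice the other plus $2u$.

**Fact 3.3 (Random directions).** Let $g$ be a uniform unit vector in a subspace of dimension $d'$, with orthogonal projector $\Pi$. Then $\mathbb Ee^{\langle w,g\rangle}\le e^{\|\Pi w\|^2/2d'}$ for all $w$.

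## 4 Intersecting with $n^{5/3}$ Calls

Let $L=\lceil C_0+\ln(nk/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $C_0$.

**Theorem 4.1 (Upper bound).** *Let $0<\varepsilon\le1$. There is a deterministic algorithm that solves (P) for all nonempty compact convex sets $\mathcal P_1,\dots,\mathcal P_k\subseteq\mathbb B$ with at most $T=\lceil n^{5/3}L^{24}\rceil$ calls.*

Note that $T\le e^{3L}$. Put $\delta=\varepsilon/2$ and consider the following game of $T$ rounds. In each round the player chooses $(y^1,\dots,y^k)$, and the adversary answers with arbitrary points $v^1,\dots,v^k\in2\mathbb B$. Let $\mathcal Q_i$ be the convex hull of the answers so far in block $i$, and let

$$\Omega=\{x\in2\mathbb B:\ \langle y^i,x-v^i\rangle\ge0\text{ for all rounds so far and all }i\}.$$

The player wins if, at the end, $\Omega$ contains no ball of radius $\delta$, or some point is within $\delta$ of every $\mathcal Q_i$.

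A winning strategy solves (P). Run it against the LMO of the sets $\mathcal P_i+\delta\mathbb B$, obtained by subtracting $\delta y^i/\|y^i\|$ from each answer with $y^i\neq0$. A common point of the $\mathcal P_i$ would keep a ball of radius $\delta$ inside $\Omega$. A point within $\delta$ of $\mathcal Q_i$ is within $\varepsilon$ of $\mathcal P_i$.

The game has finite length, so one side has a winning strategy. The winning condition is semialgebraic, so that strategy can be chosen semialgebraic, and hence measurable. **For the rest of this section we assume, for a contradiction, that the adversary has a winning strategy, and we fix it.** Then in every position, $\Omega$ contains a ball of radius $\delta$ and no point is within $\delta$ of all the $\mathcal Q_i$.

Fixing the strategy tells us the answer $v(y)$ to every possible next call $y$. We say that $p\in\mathbb R^n$ is *cuttable* if $\langle y^i,p-v^i(y)\rangle\le0$ for some $y$ and some $i$ with $y^i\ne0$.

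**Lemma 4.2 (Cut or sample).** *Suppose that $p$ is not cuttable, and let $\omega_1,\dots,\omega_k$ be positive functions on $2\mathbb B$. Then there is a finitely supported distribution of calls such that $\mathbb E[\omega_i(v^i)(v^i-p)]=0$ for every $i$.*

**Proof.** Let $g(y)=\big(\omega_i(v^i(y))(v^i(y)-p)\big)_{i\le k}$. Since $p$ is not cuttable, $\langle y,g(y)\rangle<0$ for all $y\ne0$. If $0$ were outside the convex hull of the range of $g$, some $y\neq0$ would have a nonnegative inner product with the whole range. ∎

Only one sample from this distribution actually enters the hulls. The next lemma shows that this suffices when each sample has small leverage.

**Lemma 4.3 (Adaptive $\ell_1$ sampling).** *Let $u_1,\dots,u_T$ be adapted random vectors of dimension at most $n+1$ on a finite probability space. Put $H_t=I+\sum_{\tau\le t}u_\tau u_\tau^\top$ and $\eta=L^{-4}$, and assume that always $\|u_t\|_{H_{t-1}^{-1}}\le\eta$. Define*

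$$S_t(s)=\sum_{\tau\le t}\langle s,u_\tau\rangle_+,\qquad \bar S_t(s)=\sum_{\tau\le t}\mathbb E_{\tau-1}\langle s,u_\tau\rangle_+,\qquad N_t(s)=\|s\|_1+\sum_{\tau\le t}|\langle s,u_\tau\rangle|.$$

*With probability at least $1-e^{-2L}$, for all $t$ and all $s$,*

$$S_t(s)\le8\bar S_t(s)+\tfrac1{100}N_t(s),\qquad \bar S_t(s)\le8S_t(s)+\tfrac1{100}N_t(s).$$

### 4.1 A random play against the adversary

We use the parameters

$$R=nL^{11},\quad\kappa=R^2/n,\quad D=n^{2/3}L^{12},\quad U=nL^{10},\quad m=\lceil768DU\rceil,\quad J=2L.$$

We maintain a convex region $\mathcal K\supseteq\Omega$ and a concave function $\phi$, initially $2\mathbb B$ and $0$. Let $Z=\int_{\mathcal K}e^\phi$. Under the density $e^\phi/Z$ on $\mathcal K$, let $z$ be the mean and $\operatorname{sd}(a)$ the standard deviation of $\langle a,\cdot\rangle$.

We also maintain $n\times n$ matrices $A,H$ and $(n+1)\times(n+1)$ matrices $H^1,\dots,H^k$, all initially the identity. The *probes* are the points $p_\xi=z+A^{-1}\xi$ for $\xi\in\{\pm1\}^n$.

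There are phases $j=0,\dots,J-1$. At the start of phase $j$, freeze the norm $\|x\|_j=\|Ax\|$ and write $\|\cdot\|_j^*$ for its dual. Subtract $\|x-z\|_j^2/2\kappa$ from $\phi(x)$, and set a checkpoint $(\bar z,\bar\phi)$ as described below. Then repeat the following until the phase has had $m$ sampling rounds.

1. If $\|z-\bar z\|_j>D$, *average*: replace $\phi$ by $(\phi+\bar\phi)/2$ and set a new checkpoint.
2. Otherwise, if more than $1/100$ of the probes are cuttable, play a cutting round.
3. Otherwise, play a sampling round.

The play is interrupted if it reaches $T$ calls.

**Setting a checkpoint.** Run the following *test*, which has at most $nL^2$ calls. Start with each $Y_i$ equal to the unit ball of $\|\cdot\|_j^*$. In each call, let $y^i$ be the centroid of $Y_i$, or $0$ if $Y_i$ has no volume.

- If $\langle y^i,v^i-z\rangle\ge D/2$ for some $i$, the test *fails*. Intersect $\mathcal K$ with $\{x:\langle y^i,x-z\rangle\ge D/2\}$ and start a new test at the new mean.
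- Otherwise intersect each $Y_i$ with $\{y:\langle y,v^i-z\rangle\ge D/2\}$.

When a test completes its $nL^2$ calls, set $(\bar z,\bar\phi)=(z,\phi)$.

**Cutting round.** For each cuttable probe $p_\xi$, fix a call $y$ and an index $i$ that witness it. Let $a=a(\xi)$ be the positive multiple of $y^i$ for which

$$\max\big\{10|\langle a,A^{-1}\xi\rangle|,\ \|a\|_{H^{-1}},\ \operatorname{sd}(a)\big\}=\eta.$$

The *type* of $\xi$ is 1, 2 or 3, according to the first entry that attains the maximum. Draw $\xi$ uniformly from a most frequent type, which has density at least $1/300$ in $\{\pm1\}^n$, and make its call. The affine function

$$\ell(x)=\langle a,x-z\rangle+|\langle a,A^{-1}\xi\rangle|$$

is now nonnegative on $\Omega$. Intersect $\mathcal K$ with $\{\ell\ge0\}$, add $\ell$ to $\phi$, and add $aa^\top$ to $H$. Finally, with the expectation taken over the draw of $\xi$, put

$$B=\mathbb E\big[\operatorname{sign}\langle a,A^{-1}\xi\rangle\ \xi a^\top\big],\qquad C=BA^{-1},\qquad A\leftarrow\big(I+(C^\top C)^{1/2}\big)A.$$

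**Sampling round.** Let $w=2^j$. Draw $\xi$ uniformly among the sign vectors for which neither $p_\xi$ nor $p_{-\xi}$ is cuttable. These have density at least $0.98$. Draw a call from Lemma 4.2 with $p=p_\xi$ and $\omega_i(v)=\eta/\|\hat v\|_{(H^i)^{-1}}$. Put

$$\alpha_i=\mathbb E[\omega_i(v^i)\mid\xi],\qquad u^i=\min\{1,w/\alpha_i\}\,\omega_i(v^i)\,\hat v^i,$$

and add $u^i(u^i)^\top$ to $H^i$. By construction,

$$\mathbb E[u^i\mid\xi]=\min\{\alpha_i,w\}\,\hat p_\xi.\tag{1}$$

Block $i$ *lags* in this round if $\alpha_i<w$.

### 4.2 The play wins

Set $a=0$ outside cutting rounds and $u^i=0$ outside sampling rounds. Let $\mathcal E$ be the event that the conclusion of Lemma 4.3 holds for these $k+1$ sequences, and that of Fact 3.2 holds with $u=2L$ for the lag indicators of every block. A union bound gives $\Pr(\mathcal E)>0$.

**Proposition 4.4 (Few cuts and tests).** *On $\mathcal E$ we always have $\|A\|\le e^{O(L)}$. There are $O(nL^9)$ cutting rounds and $O(n^{2/3}L^9)$ tests.*

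The play therefore uses $Jm+O(n^{5/3}L^{11})=O(n^{5/3}L^{23})<T$ calls and completes all its phases.

**Proposition 4.5 (A common point).** *Let $\bar x$ be the average of the means $z$ over all sampling rounds, with weights $w$. On $\mathcal E$, the point $\bar x$ is within $\delta$ of every $\mathcal Q_i$.*

This contradicts our assumption on the adversary and proves Theorem 4.1. The remaining proofs are in Appendix A.

The exponent comes from a balance. A typical sampling round gives each hull a constant margin in the norm $\|A\cdot\|$. A block lags $\tilde O(n)$ times and loses $O(D)$ each time, so $\tilde O(nD)$ sampling rounds cover the losses. The region has diameter $\tilde O(n)$ in the same norm, which allows $\tilde O(n^2/D^2)$ tests of $\tilde O(n)$ calls each. The two costs agree at $D\approx n^{2/3}$.

**Corollary 4.6 (Optimization over the intersection).** *In the setting of Theorem 4.1, assume that the intersection is nonempty. Let $f$ be a known convex $1$-Lipschitz function with minimum $f^*$ on it. Then $O(n^{5/3}L^{25})$ calls suffice to find, deterministically, a point $x$ within $\varepsilon$ of every $\mathcal P_i$ with $f(x)\le f^*+\varepsilon$.*

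**Proof.** Bisect over $c\in[f(0)-1,f(0)+1]$. For each $c$, add the known set $\{x\in\mathbb B:f(x)\le c\}$ and solve (P) to accuracy $\varepsilon/2$. If that set is empty, or emptiness is reported, then $c<f^*$. Otherwise we obtain a point with $f(x)\le c+\varepsilon/2$. Stop when the interval has length at most $\varepsilon/2$. ∎

## 5 A Matching Lower Bound

**Theorem 5.1 (Lower bound).** *Let $n$ be sufficiently large, $k\ge2$ and $0<\varepsilon\le n^{-2}$. Every deterministic algorithm that solves (P) for all polytopes in $\mathbb B$ makes*

$$\Omega\!\left(\frac{\min\{nk,\ n^{5/4}\sqrt k,\ n^{5/3}\}}{\log^2n}\right)$$

*calls in the worst case. For $k\ge n^{5/6}$ this is $\Omega(n^{5/3}/\log^2n)$.*

The adversary reveals a chain of directions one at a time. Each link belongs to a different polytope, which conceals it for $\Omega(n)$ calls by answering in fresh auxiliary directions. Concealment leaves a slack of about $n^{-1/2}$ in the link, and this alone would limit the chain to $\sqrt n$ links.

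To go further, we provide several candidate polytopes for each link, and make the slack proportional to a coordinate owned by the candidate. The true candidate is drawn at random. The answers of one further polytope rarely guess it, which keeps the total slack small along as many as $n^{2/3}$ links.

## 6 Conclusion

For polynomially many polytopes, at least $n^{5/6}$ of them, and inverse-polynomial accuracy $\varepsilon\le n^{-2}$, the deterministic complexity of (P) is $n^{5/3}$ calls up to logarithms. Simulating a separation oracle is therefore not optimal.

Three questions remain. Our algorithm is a winning strategy in a game, and we know no efficient implementation. Our lower bound does not cover randomized algorithms. For $\sqrt n<k<n^{5/6}$, a gap remains between the lower bound $n^{5/4}\sqrt k$ and the upper bound $\min\{nk,n^{5/3}\}$.

## A Proofs

### A.1 Adaptive $\ell_1$ sampling

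**Proof of Lemma 4.3.** Place the coordinate vectors in front of the sequence, with nonpositive indices. There are now $T'\le T+n+1$ terms. Including the new terms, we have $H_t=\sum_{\tau\le t}u_\tau u_\tau^\top$ and $N_t(s)=\sum_{\tau\le t}|\langle s,u_\tau\rangle|$. In particular, $\|s\|_{H_t}\le N_t(s)$.

For $b\in\mathbb R^{T'}$ and a possible value $u$ of $u_\tau$, $\tau\geq1$, define the prediction

$$\pi_\tau(b,u)=\sum_{r<\tau}b_r\,u^\top H_{\tau-1}^{-1}u_r .$$

As a linear function of $b$, it has a coefficient vector of norm $\|u\|_{H_{\tau-1}^{-1}}\le\eta$. If $b_r=\langle s,u_r\rangle$ for all $r<\tau$, then $\pi_\tau(b,u)=\langle s,u\rangle$.

*A union bound.* Consider the levels $h=\eta2^{-j}$ for $0\le j\le\lceil\log_2T\rceil$. For each level put $\rho=h/(\eta L)$ and

$$\Gamma_h=\{b\in\rho\mathbb Z^{T'}:\|b\|_1\le2\},\qquad|\Gamma_h|\le(2T'+1)^{2/\rho}=e^{O(L/\rho)}.$$

For each $h$ and each $b\in\Gamma_h$, apply Fact 3.2 to the indicators of $\pi_\tau(b,u_\tau)\ge3h/4$. With probability at least $1-e^{-2L}$, all the conclusions hold with additive term $O(L/\rho)$. Fix such an outcome.

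*Rounding.* Fix $t$ and $s$, normalized so that $N_t(s)=1$. Round the numbers $\langle s,u_r\rangle$, $r\le t$, independently and without bias to adjacent multiples of $\rho$. Pad with zeros and call the result $b$. Then $\mathbb E\|b\|_1=1$.

For $1\le\tau\le t$, call a possible value $u$ of $u_\tau$ *bad* if $|\pi_\tau(b,u)-\langle s,u\rangle|>h/4$. By Hoeffding's inequality, each value is bad with probability at most $2e^{-L^2/8}$ over the rounding. By Markov's inequality, some rounding $b\in\Gamma_h$ satisfies

$$\sum_{\tau=1}^t\Big(\mathbf 1[u_\tau\text{ is bad}]+\Pr\nolimits_{\tau-1}(u_\tau\text{ is bad})\Big)\le1.$$

If $u$ is not bad, then $\langle s,u\rangle\ge h$ implies $\pi_\tau(b,u)\ge3h/4$, which implies $\langle s,u\rangle\ge h/2$. Using the conclusion of Fact 3.2 for this $b$, and $hL/\rho=\eta L^2$, we obtain

$$h\sum_{\tau=1}^t\mathbf 1[\langle s,u_\tau\rangle\ge h]\le2h\sum_{\tau=1}^t\Pr\nolimits_{\tau-1}(\langle s,u_\tau\rangle\ge h/2)+O(\eta L^2).$$

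The same inequality holds with indicators and conditional probabilities exchanged.

*Summing over levels.* Every possible value $g=\langle s,u\rangle$ satisfies $|g|\le\eta N_t(s)=\eta$. For such $g$,

$$g_+\le\frac\eta T+\sum_hh\,\mathbf 1[g\ge h],\qquad\sum_hh\,\mathbf 1[g\ge h/2]\le4g_+.$$

There are $O(L)$ levels. Hence each of $S_t(s)$ and $\bar S_t(s)$ is at most eight times the other plus $O(\eta L^3)$. This last term is at most $1/100$. ∎

### A.2 Cuts and tests

**Proof of Proposition 4.4.** Here $S,\bar S,N$ refer to the sequence of vectors $a$ up to the current time. Sums over $\ell$ run over all cutting rounds so far.

*The matrix $A$.* Let $A'$ be its value after a cutting round. Since $\|(C^\top C)^{1/2}As\|=\|Bs\|$,

$$\|As\|\le\|A's\|\le\|As\|+\|Bs\|.\tag{2}$$

Moreover,

$$\frac{\det A'}{\det A}\ge1+\operatorname{tr}(C^\top C)^{1/2}\ge1+\operatorname{tr}C=1+\mathbb E|\langle a,A^{-1}\xi\rangle|.$$

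Thus a round of type 1 multiplies $\det A$ by at least $1+\eta/10$. A round of type 2 multiplies $\det H$ by $1+\eta^2$. Neither determinant ever decreases.

For a unit vector $g$, the drawn $\xi$ satisfies $|\langle g,\xi\rangle|>L$ with probability at most $600e^{-L^2/2}$. Always $|\langle g,\xi\rangle|\le\sqrt n$ and $|\langle a,s\rangle|\le N(s)$. Therefore

$$\|Bs\|\le L\,\mathbb E|\langle a,s\rangle|+N(s)/T.$$

Lemma 4.3 gives $\bar S(s)+\bar S(-s)\le9N(s)$. Summing (2) over the cutting rounds yields

$$\|As\|\le11L\,N(s),\qquad\text{and also}\qquad\|s\|_H\le N(s).\tag{3}$$

*An upper bound on $Z$.* In a cutting round, $\operatorname{sd}(a)\le\eta$ and $0\le\ell(z)\le\eta/10$. Fact 3.1(a) gives $\mathbb Ee^{2\ell}\le1.01$ under the current density, so $\log Z$ grows by at most $1$.

In a round of type 3, the set $\{\ell\ge0\}$ has probability at most $1-1/e+1/10<0.74$. By Cauchy-Schwarz, $Z$ is then multiplied by at most $\sqrt{0.74\cdot1.01}<e^{-1/10}$.

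Starting a phase decreases $Z$. A failed test multiplies $Z$ by at most $e^{-D^2/8\kappa}$, by Fact 3.1(b).

Now consider an averaging step. Let $\varrho_0,Z_0$ be the density and normalizing constant at the checkpoint, and let $\varrho_1,Z_1$ be the current ones. Their means are more than $D$ apart in $\|\cdot\|_j$. By Fact 3.1(b), there is a halfspace with $\varrho_0$-mass at most $e^{-D^2/8\kappa}$ whose complement has $\varrho_1$-mass at most $e^{-D^2/8\kappa}$. Applying Cauchy-Schwarz on both sides of it gives

$$Z_{\rm new}=\sqrt{Z_0Z_1}\int\sqrt{\varrho_0\varrho_1}\le2\sqrt{Z_0Z_1}\;e^{-D^2/16\kappa}.$$

So averaging halves the change in $\log Z$ since the checkpoint, which came from cutting rounds only. It then subtracts at least $D^2/16\kappa-1\ge n^{1/3}$.

Let $\nu_1$ count the cutting rounds of types 1 and 2, and let $\nu_2$ count those of type 3. Let $\nu_3$ count the averaging steps and failed tests. We have shown

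$$\log Z\le O(n)+\nu_1-\nu_2/20-n^{1/3}\nu_3.\tag{4}$$

*A lower bound on $Z$.* We argue by induction over phases. Assume that, at the start of every phase $j$ so far, $\mathcal K$ had diameter at most $R$ in $\|\cdot\|_j$. This holds for $j=0$.

Each quadratic subtracted from $\phi$ is then at most $n/2$ on $\mathcal K$. Each $\ell$ is nonnegative on $\mathcal K$ and has coefficient $1$ or $1/2$ in $\phi$, because it is halved at most once.

Let $x\in\mathcal K$, and let $\mathcal B\subseteq\mathcal K$ be a ball of radius $\delta$. The ball $(x+\mathcal B)/2$ lies in $\mathcal K$ and has volume $e^{-O(nL)}$. On this ball, every $\ell$ is at least $\ell(x)/2$. Hence $\log Z\ge\frac14\sum\ell(x)-O(nL)$. Together with (4),

$$\tfrac14\sum\ell(x)+\nu_2/20+n^{1/3}\nu_3\le\nu_1+O(nL)\qquad\text{for all }x\in\mathcal K.\tag{5}$$

*Closing the induction.* For $x,x'\in\mathcal K$ we have

$$N(x-x')\le4\sqrt n+\sum\big(\ell(x)+\ell(x')\big).$$

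Using only $\nu_1\le T$ in (5), this is at most $e^{O(L)}$. Since $\mathcal K$ contains a ball of radius $\delta$, (3) gives $\|A\|,\|H\|\le e^{O(L)}$. Both log-determinants are therefore $O(nL)$, and so

$$\nu_1=O(nL/\eta^2)=O(nL^9).$$

Returning to (5), we get $\nu_2=O(nL^9)$, $\nu_3=O(n^{2/3}L^9)$ and $N(x-x')=O(nL^9)$. By (3), the diameter of $\mathcal K$ in $\|A\cdot\|$ is $O(nL^{10})\le R$. This closes the induction. Finally, there are at most $J+\nu_3$ tests. ∎

### A.3 The common point

**Proof of Proposition 4.5.** Fix a block $i$. Here $S,\bar S,N$ refer to its complete sequence $u_t=u_t^i$. Sums over $t$ run over the sampling rounds, which have weights $w_t$ and means $z_t$. Let $W=\sum_tw_t=m(2^J-1)\le e^{O(L)}$, and let $\|\cdot\|_J$ be the norm given by the final $A$.

*Probes are close to the hull.* Suppose that a checkpoint $\bar z$ of phase $j$ were at $\|\cdot\|_j$-distance more than $D$ from $\mathcal Q_i$. Then some $y^*$ in the dual unit ball $Y$ has $\langle y^*,v-\bar z\rangle\ge D$ for all answers $v$.

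We have $\|v-\bar z\|_j\le e^{O(L)}$. So throughout the test, $Y_i$ contains $(1-\beta)y^*+\beta Y$ for some $\beta=e^{-O(L)}$. But each call of a completed test cuts off the centroid of $Y_i$, and multiplies its volume by at most $1-1/e$. Since $(1-1/e)^{nL^2}<\beta^n$, this is impossible.

In a sampling round, $\|z-\bar z\|_j\le D$. By (2), $\|A^{-1}\xi\|_j\le\sqrt n\le D$. Every probe of that round is therefore within $3D$ of $\mathcal Q_i$ in $\|\cdot\|_j$.

*Lags are rare.* Let $e_0$ be the homogenizing coordinate vector. By (1), $\bar S(e_0)\le W$. Since $N(e_0)=1+S(e_0)$, Lemma 4.3 gives $S(e_0)=O(W)$. As $\|u_t\|\le3\langle e_0,u_t\rangle$, it follows that $\|H^i\|\le e^{O(L)}$.

Each lag multiplies $\det H^i$ by $1+\eta^2$, so there are $O(nL^9)$ lags. Let $q_t$ be the conditional probability of a lag in round $t$. Fact 3.2 gives

$$\sum_tq_t\le U.\tag{6}$$

*Valid inequalities.* Let $s=(s_0,s')$ satisfy $\langle s,\hat v\rangle\ge0$ on $\mathcal Q_i$. Then $S(-s)=0$, and Lemma 4.3 gives

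$$\bar S(-s)\le N(s)/100,\qquad N(s)\le2\|s\|_1+9\bar S(s).$$

Consequently

$$\sum_t\mathbb E_{t-1}\langle s,u_t\rangle=\bar S(s)-\bar S(-s)\ge\frac12\sum_t\mathbb E_{t-1}|\langle s,u_t\rangle|-\|s\|_1.\tag{7}$$

Consider a sampling round $t$ of phase $j$. The distribution of $\xi$ is symmetric, so (1) gives

$$w_t\hat z_t=\mathbb E_{t-1}u_t+\mathbb E_{t-1}\big[(w_t-\alpha_i)_+\,\hat p_\xi\big].$$

Since the probes are close to the hull, $\langle s,\hat p_\xi\rangle\ge-3D\|s'\|_j^*$. Hence

$$w_t\langle s,\hat z_t\rangle\ge\mathbb E_{t-1}\langle s,u_t\rangle-3D\,2^jq_t\|s'\|_j^*.\tag{8}$$

*The margin.* We have $\langle s,\hat p_\xi\rangle=\langle s,\hat z_t\rangle+\langle A^{-\top}s',\xi\rangle$. By the Paley-Zygmund inequality and symmetry, its absolute value is at least $\frac12\|A^{-\top}s'\|$ for at least $3/32$ of all sign vectors.

If $q_t\le1/100$, then with probability at least $3/32-0.02-0.01\ge1/16$ we draw such a vector and the block does not lag. By (2), $\|A^{-\top}s'\|\ge\|s'\|_{j+1}^*$. So (1) and Jensen's inequality give

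$$\mathbb E_{t-1}|\langle s,u_t\rangle|\ge\frac{2^j}{32}\|s'\|_{j+1}^*.\tag{9}$$

By (6), at most $100U\le m/2$ rounds have $q_t>1/100$.

*Summation.* Combining (6)–(9),

$$W\langle s,(1,\bar x)\rangle\ge\sum_{j=0}^{J-1}2^j\Big(\frac m{128}\|s'\|_{j+1}^*-3DU\|s'\|_j^*\Big)-\|s\|_1.$$

Since $m/128\ge6DU$, the gain of each phase covers the loss of the next. The right side is therefore at least $-3DU\|s'\|-\|s\|_1$.

If $\bar x\notin\mathcal Q_i$, choose a valid $s$ with $\|s'\|=1$, $|s_0|\le2$ and $\langle s,(1,\bar x)\rangle=-\operatorname{dist}(\bar x,\mathcal Q_i)$. Then

$$\operatorname{dist}(\bar x,\mathcal Q_i)\le\frac{3DU+2+\sqrt n}{m(2^J-1)}\le2^{-J}\le\delta.\qquad∎$$

### A.4 The lower bound

**Proof of Theorem 5.1.** The notation of this proof is independent of Section 4. We change the sign of the queries, so that the oracle maximizes. Put $d=\lfloor n/3\rfloor$, $\Lambda=\ln d$, $h=\lfloor d/4\rfloor$, and

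$$T=\max\Big\{1,\Big\lfloor\frac{\min\{k,\ d^{1/4}\sqrt k,\ d^{2/3}\}}{\Lambda^2}\Big\rfloor\Big\},$$

$$\gamma=\frac{\Lambda^2}{\sqrt d},\qquad q=\lceil20\gamma T\rceil,\qquad r=\Lambda\sqrt{T/d},\qquad\theta=\frac{\Lambda r}{\sqrt d}.$$

For large $d$ we have $Tq\le\min\{k-1,d\}$ and $T\theta\le1/\Lambda$. We show that $Th$ calls do not suffice. Divide them into $T$ *stages* of $h$ calls.

Points have the form $(x,m,u)\in\mathbb R^d\times\mathbb R^{T\times q}\times\mathbb R^d$, padded with zeros. We construct a polytope $\mathcal P_0$ and polytopes $\mathcal P_{t,c}$ for $t\le T$ and $c\le q$. All of them lie in the cube $[-\sqrt d,\sqrt d]^n$, and any remaining polytopes equal this cube. Scaling by $1/n$ puts everything in $\mathbb B$, so it suffices to treat accuracy $1/n$ before scaling.

Draw a uniformly random orthonormal family $a_1,\dots,a_T\in\mathbb R^d$, and independent uniform indices $c_1,\dots,c_T\in\{1,\dots,q\}$. Define

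$$f_0=1,\qquad f_t=\langle a_t,x\rangle,\qquad m_t=m_{t,c_t},\qquad z_t=a_1+\dots+a_t.$$

The *hidden point* is $p^*=(z_T,m^*,0)$, where row $t$ of $m^*$ is the unit vector $e_{c_t}$.

For each query to a polytope, the adversary forms a *proposal*. It answers with the best proposal made so far for that polytope. We will ensure the following.

**(C)** For each query, neither $p^*$ nor any later proposal for the same polytope has a larger value than the proposal made for that query.

Under (C), the answers are correct for two instances. In the first, each polytope is the convex hull of its proposals. In the second, $p^*$ is added to every hull.

Everything done up to the end of stage $t$ depends only on $a_1,\dots,a_{t-1}$, on $c_1,\dots,c_t$, and on independent coins. Below, *likely* means with failure probability at most $2e^{-\Lambda^2/4}$. We use polynomially many likely events, so all of them hold for some outcome. It suffices to check (C) separately on each group of coordinates.

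*The $x$-coordinates.* We process the queries to the constructed polytopes one at a time. Let $\mathcal O$ be the polyhedron given by the inequalities $\langle y,\cdot\rangle\le\langle y,x\rangle$, over the $x$-parts $(y,x)$ of all earlier queries and their proposals. In stage $t$, propose a maximizer $x$ of $\langle y,\cdot\rangle$ over $\mathcal B_t\cap\mathcal O$, where

$$\mathcal B_t=\{z_{t-1}+w:\ w\perp a_1,\dots,a_{t-1},\ \|w\|\le r\}.$$

We claim that $z_{t-1},\dots,z_T$ remain in $\mathcal O$. Assume this holds before the query. The polyhedron $\mathcal O$ then meets the relative interior of $\mathcal B_t$. So we can write $y=y'+y''$, depending only on the past, such that $x$ maximizes $y'$ on $\mathcal B_t$ and $y''$ on $\mathcal O$.

Let $\Pi$ be the projector onto the orthogonal complement of $a_1,\dots,a_{t-1}$, and let $\tau\ge t-1$. By Fact 3.3, it is likely that

$$\langle y',z_\tau\rangle\le\langle y',z_{t-1}\rangle+r\|\Pi y'\|=\langle y',x\rangle.$$

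Also $\langle y'',z_\tau\rangle\le\langle y'',x\rangle$. This proves the claim, and with it (C) for these coordinates. By Fact 3.3 again, it is likely that a proposal of stage $t$ satisfies

$$f_\tau=1\ \text{ for }\tau<t,\qquad|f_\tau|\le\theta\ \text{ for }\tau\ge t.\tag{10}$$

*The other coordinates of $\mathcal P_0$.* Propose $u=0$. In stage $t$, let row $\tau$ of $m$ be $e_{c_\tau}$ if $\tau\le t$. If $\tau>t$, let it be a coordinate vector that maximizes the query. Then (C) holds.

The indices $c_\tau$ with $\tau>t$ are independent of this proposal. By a Chernoff bound, it is likely that

$$\sum_{\tau>t}m_\tau\le2T/q+\Lambda^2.\tag{11}$$

*The other coordinates of $\mathcal P_{t,c}$.* Every entry of $m$ except $m_{t,c}$ is chosen in $\{0,1\}$ to maximize the query. By default, the pair $(m_{t,c},u)$ maximizes the query over $\{\|u\|\le m_{t,c}\le1\}$. For a query whose corresponding part is $(\beta,w)$, this gives a value of at least $\beta+\|w\|$.

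There are two exceptions, both for $c=c_t$.

- In the $i$-th call of stage $t$, propose $(1,u_i)$. The vector $u_i$ has norm $\sqrt d/\Lambda$. Its direction is uniform among those orthogonal to $u_1,\dots,u_{i-1}$ and to the $u$-parts of the first $i$ queries to this polytope in the stage. These directions span a subspace of dimension at least $d/2$.
- After stage $t$, propose $(1,0)$.

For $c\ne c_t$, property (C) is immediate. Let $c=c_t$. For a query before stage $t$, it is likely that $\langle w,u_i\rangle\le\|w\|$, which gives (C). For any other query, its proposal, all later proposals and $p^*$ have the same value $\beta$ on this pair.

Put $b_t=-\sum_{i\le h}u_i/\|u_i\|^2$. Then $\langle b_t,u_i\rangle=-1$ and $\|b_t\|\le\Lambda$. Consider a proposal for $\mathcal P_{t,c_t}$ made before stage $t$, with $u$-part $u$. Applying Fact 3.3 successively shows that $\sum_i\langle u_i/\|u_i\|,u\rangle$ has moment generating function at most $e^{\lambda^2\|u\|^2/4}$ at $\lambda$. It is therefore likely that

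$$\langle b_t,u\rangle\le\gamma\|u\|\le\gamma m_t.\tag{12}$$

*The hulls of the proposals are far from intersecting.* Every proposal for $\mathcal P_{t,c_t}$ satisfies

$$f_{t-1}-f_t+\gamma(f_{t-1}-m_t)+\langle b_t,u\rangle\le3\theta.\tag{13}$$

Before stage $t$, this follows from (10) and (12). During stage $t$, the left side equals $-f_t\le\theta$. Afterwards it equals $0$.

By (10) and (11), every proposal for $\mathcal P_0$ satisfies

$$f_T+\gamma\sum_{t=1}^T(m_t-f_{t-1})-\sum_{t=1}^T\langle b_t,u\rangle\le\theta+\gamma\Big(\frac{2T}q+\Lambda^2+T\theta\Big).\tag{14}$$

The left sides of (13), for $t=1,\dots,T$, and of (14) add up to the constant $f_0=1$. The right sides add up to at most $5T\theta+1/10+\gamma\Lambda^2\le1/2$.

The gradients of the left sides have total norm $O(T\Lambda)$. A point within $1/n$ of all the hulls would therefore give $1\le1/2+O(T\Lambda/n)$, which is false for large $n$.

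On the first instance, the only correct output is thus that the intersection is empty. On the second instance that output is wrong, since $p^*$ is a common point. The algorithm receives the same answers on both, so it needs more than $Th$ calls. ∎
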